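\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\L}{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Estimation of Analytic Stopping Time Densities\\ for Stopped Reversible Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known Markov process $X$ is stopped at an independent random time $T$, whose density is to be estimated at a fixed point $x>0$ from $n$ copies of $X_T$. For densities analytic in a sector of half-angle $\beta$, Schulmann (2021) used self-similarity to obtain the rate $n^{-\beta/(\pi+2\beta)}$ for Bessel processes. We replace self-similarity by reversibility. We assume a polynomial heat kernel bound and a tail condition, which holds for instance for ergodic processes with a spectral gap. We then determine the minimax risk, up to a factor $n^{o(1)}$, from the spectral measure of $X$, and we attain it with a linear estimator. No such process has a better exponent than the Bessel processes. If the spectrum has an asymptotic density $D$, in a sense that includes conditions on separation and mass, the exponent is explicit. It is $\beta/(\pi+2\beta)$ for $D=\infty$ and zero for $D=0$. In between it is half of a harmonic measure and decreases strictly in $x$. Examples include radial Ornstein--Uhlenbeck processes and Brownian motion on flat tori, where the exponent depends on the arithmetic of the side lengths.
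\end{abstract}

\noindent{\bf AMS Numbers:} 62G07, 62G20, 60J35, 60G40.

\section{Introduction}
In the statistical Skorokhod embedding problem of \cite{BS}, a known process $X$ is observed at an independent random time $T$, and the law of $T$ has to be recovered from a sample of $X_T$. For Brownian motion and densities analytic in a sector of half-angle $\beta$, these authors found the minimax rate $n^{-\beta/(\pi+2\beta)}$ up to logarithms. They also gave upper bounds for a class of L\'evy processes. See \cite{BP} for Brownian motion with drift and \cite{CG} for the Poisson process. \cite{Sch} extended the Mellin transform method to self-similar processes and obtained the same rate for Bessel processes of every dimension. All these works rely on scaling or on independent increments. They do not cover processes with neither property, such as Brownian motion on a general manifold.

We treat reversible Markov processes on an arbitrary state space, for the class of densities used by Schulmann, with a uniform bound. Upper bounds need a polynomial heat kernel estimate (A1). Lower bounds also need a tail condition (A2) and a sufficiently large radius of the class. Under these assumptions we prove the following.
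\begin{itemize}
\item Up to a factor $n^{o(1)}$, the minimax risk at a fixed point $x$ is given by a formula that involves the process only through its spectral measure. This measure may be arbitrary.
\item The minimax exponent is never larger than $\beta/(\pi+2\beta)$.
\item If the spectrum has a density $D\in[0,\infty]$ in the sense of Definition \ref{density}, the exponent is an explicit function of $\beta$ and $x/D$. For $\beta=\pi/2$ the minimax risk is
\[ n^{-\frac{1}{2\pi}\arctan(2\pi D/x)+o(1)}. \]
\end{itemize}
So Bessel processes of all dimensions share one exponent because they are reversible with $D=\infty$. Any linear restoring drift lowers it. On a closed surface it is never attained. On the cubic torus of dimension five it is not attained either, but an arbitrarily small change of one side length restores it. Since we work up to factors $n^{o(1)}$, in the case $D=0$ we only show that no polynomial rate is possible.

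Several tools are borrowed. Blaschke products of least $L^2$ norm appear in the work of \cite{FM} on widths. Equilibrium measures with an upper constraint are due to \cite{Rak} and \cite{DS}. The factorization in Lemma \ref{saddle} is of the kind known for generalized Nevanlinna functions \citep{DLLS}. We prove what we need from these sources.

Section \ref{secspec} introduces the model. The estimator is defined in Section \ref{secest}, and its risk is bounded in Section \ref{secconv}. Section \ref{secopt} contains the matching lower bound. We evaluate the exponent in Section \ref{secdens} and discuss examples in Section \ref{secex}. The longer proofs are in Section \ref{secproofs}, and two lemmas on saddle points are in the Appendix.

\section{Spectral Measure and Laplace Transform}\label{secspec}
Let $(E,m)$ be a $\sigma$-finite measure space. Let $X$ be a measurable Markov process on $E$ with infinite lifetime and known initial law. We assume throughout that $X$ is \emph{reversible}: its transition operators $P_t$ form a strongly continuous semigroup of self-adjoint contractions on $L^2(m)$. We also assume throughout:
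\begin{itemize}
\item[(A1)] For $t>0$ the variable $X_t$ has an $m$-density $p_t$, and $\|p_t\|_\infty\le C(1+t^{-q})$ for some $C,q>0$.
\end{itemize}
Then $p_t\in L^2(m)$ and $P_sp_t=p_{s+t}$. By the spectral theorem there is a measure $\mu$ on $[0,\infty)$, the \emph{spectral measure}, with
\[ \int p_sp_t\,dm=\int e^{-\lambda(s+t)}\mu(d\lambda),\qquad s,t>0 .\]
Taking $s=t=1/\Lambda$ gives $\mu[0,\Lambda]\le C(1+\Lambda^q)$. The functions $\lambda\mapsto e^{-t\lambda}$ are total in $L^2(\mu)$, and sending them to $p_t$ defines a linear isometry $U:L^2(\mu)\to L^2(m)$. Write $p_g=\int_0^\infty g(t)p_t\,dt$, so that $X_T$ has density $p_f$ if $T$ has density $f$. With $\L$ the Laplace transform,
\begin{equation}\label{iso}
p_g=U(\L g)\qquad\text{whenever}\quad \int_0^\infty|g(t)|(1+t^{-q})\,dt<\infty .
\end{equation}
Let $T'$ be an independent Gamma$(q+1,1)$ time. From $X_T$ we can simulate $X_{T+T'}$. By (A1) and \eqref{iso} its density is bounded uniformly in the law of $T$, and equals
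\begin{equation}\label{smooth}
U\big((1+\lambda)^{-q-1}\E[e^{-\lambda T}]\big).
\end{equation}
Identifiability is therefore a form of the M\"untz--Sz\'asz theorem.

\begin{prop}\label{ident}
The law of $X_T$ determines the law of $T$, among all laws on $[0,\infty)$, if and only if $\sum_{\lambda\in\supp\mu}\lambda/(1+\lambda^2)=\infty$.
\end{prop}
\begin{proof}
By \eqref{smooth}, the Laplace transform of $T$ is determined on $\supp\mu$. If the sum diverges, this is a uniqueness set for bounded holomorphic functions on $\Re z>0$. Otherwise let $B$ be the Blaschke product with zero set $\supp\mu\setminus\{0\}$, so that $|B'(iy)|\le C(1+y^{-2})$. For an integer $k\geq q+2$, the function $B(z)z^k(1+z)^{-2k}$ and its derivative are square integrable on $i\R$. Hence it equals $\L g$ for a real $g\in L^1$ with $g\ne0$, $\int g=0$ and $|g(t)|\le Ct^{k-1}$. By \eqref{iso}, the normalized positive and negative parts of $g$ give the same law of $X_T$.
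\end{proof}

Fix $\beta\in(0,\pi)$, $0\le a<1<b$ and $M>0$. Let $\mathcal C$ be the set of probability densities on $(0,\infty)$ with a holomorphic extension to $|\arg t|<\beta$ that satisfies
\[ |f(t)|\le M\min\{|t|^{-a},|t|^{-b}\}. \]
This is the class $\mathcal C(\beta,a,b)$ of \cite{Sch} with a uniform constant. Write $\|Y\|_2=(\E|Y|^2)^{1/2}$. For $x>0$ we study
\[ \mathcal R_n(x)=\inf_{\hat f}\sup_{f\in\mathcal C}\|\hat f-f(x)\|_2 ,\]
where $\hat f$ ranges over all estimators based on $n$ independent copies of $X_T$. We put $\ell=\log n$. The constants $c,C>0$ may change from line to line but depend neither on $n$ nor on $f$.

For lower bounds we use the density $f_0(t)=(b-1)(1+t)^{-b}$ and a second assumption.
\begin{itemize}
\item[(A2)] For each $j\in\N$ there are $C,l>0$ with $\E[p_{f_0}(X_t)^{-j}]\le C(t+1/t)^l$ for all $t>0$.
\end{itemize}

\begin{ex}\label{exA2}
\emph{(i) Let $m$ be a probability measure with $\|p_t-1\|_{L^2(m)}\le Ce^{-ct}$ for $t\ge1$. We have $p_{f_0}\ge f_0(s+1)\int_s^{s+1}p_t\,dt$, so Chebyshev's inequality gives $m\{p_{f_0}<f_0(s+1)/2\}\le Ce^{-2cs}$ for $s\geq1$. Thus $\int p_{f_0}^{-j}\,dm<\infty$, and (A2) follows from (A1).}

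\emph{(ii) For a Bessel process started at $0$ we have $m(dy)=y^{d-1}dy$ and $p_t(y)=c\,t^{-d/2}e^{-y^2/(2t)}$. Hence $p_{f_0}(y)\ge c(1+y)^{-C}$, which implies (A2). The same argument applies to diffusions on $\R^d$ with two-sided Gaussian heat kernel bounds.}
\end{ex}

Throughout the paper we use the notation
\[ \sigma=1+\frac{2\beta}{\pi},\qquad \kappa=\frac1\sigma,\qquad z=w^{\sigma},\qquad\theta=\arg w .\]
The half-plane $\Re w>0$ corresponds to $|\arg z|<\pi/2+\beta$. For $f\in\mathcal C$, rotating the ray of integration extends $F(w):=\L f(w^\sigma)$ to a holomorphic function on $\Re w>0$ with $|F|\le C$. Moreover,
\begin{equation}\label{inv}
f(x)=\frac1{2\pi i}\int_\Gamma F(w)e^{xz}\,dz .
\end{equation}
Here $\Gamma$ is an upward contour in $\Re w>0$, symmetric about the real axis, whose length grows at most polynomially and whose ends go to infinity with $|\theta|\geq\theta_0>\kappa\pi/2$. On these ends $\Re z\le-c|z|$. Formula \eqref{inv} follows by applying the inversion formula for bounded holomorphic functions on a sector \citep[Section 2.6]{ABHN} to the primitive of $f$ and differentiating.

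\section{Construction of the Estimator}\label{secest}
We interpolate $F$ at finitely many points that are adapted to $\mu$. For $v>0$ and a finite multiset $S\subset(0,\infty)$ put
\[ b_v(w)=\frac{w-v}{w+v},\qquad B_S=\prod_{v\in S}b_v,\qquad L_v(w)=\frac{w^2+v^2}{w^2-v^2},\qquad \varpi(w)=\frac{w}{(1+w)^2}. \]
On $\Re w\geq0$ the modulus $|\varpi(w)|$ lies between $\frac14\min\{|w|,1/|w|\}$ and $\min\{|w|,1/|w|\}$. Also
\begin{equation}\label{green}
-\log|b_v(w)|=\artanh\frac{\cos\theta}{\cosh s},\qquad s=\log\frac{|w|}{v}.
\end{equation}
So $|b_v|$ increases with $|\theta|$ and is at least $\tan(|\theta|/2)$. For $\theta=0$, the quantity \eqref{green} is at least $2e^{-|s|}$, and it is at most $3e^{-|s|}$ if $|s|\ge1$.

\begin{lem}\label{interp}
Let $S$ consist of distinct points, and let $F$ be bounded and holomorphic on $\Re w>0$. Then
\[ \varpi F=B_S\Big(F_0+\sum_{v\in S}c_vL_v\Big),\qquad c_v=\frac{2\varpi(v)F(v)}{B_{S\setminus v}(v)},\qquad |F_0(w)|\le\frac{\|F\|_\infty}{\cos\theta}. \]
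Furthermore $|B_SL_v|\le|B_{S\setminus v}|\le|B_S|\cot(|\theta|/2)$.
\end{lem}
\begin{proof}
Integrate
\[ \frac{\varpi(y)F(y)}{B_S(y)}\,\frac{y^2+w^2}{y^2-w^2}\,\frac{dy}{2\pi i\,y} \]
around the sector $|\arg y|\le\pi/2-\varepsilon$, and let $\varepsilon\to0$. The residues are $\varpi F/B_S$ at $w$ and $-c_vL_v(w)$ at $v$. For $y=it$ we have $|B_S|=1$, $|\varpi(y)/y|=1/(1+t^2)$ and $|w^2+t^2|\ge(|w|^2+t^2)\cos\theta$. This bounds $F_0$. The last claim follows from $|w^2+v^2|\le|w+v|^2$ and \eqref{green}.
\end{proof}

Fix an integer $r\ge\sigma(q+1)$. Let $\nu$ be the image of $\varpi(\lambda^\kappa)^{2r}\mu(d\lambda)$ under $\lambda\mapsto\lambda^\kappa$. This is a finite measure on $(0,\infty)$ with
\begin{equation}\label{tail}
\nu\{w:|\log w|>s\}\le Ce^{-s},\qquad s\geq0 .
\end{equation}

\begin{defi}
Let $S_n$ be a finite multiset in $(0,\infty)$ that minimizes
\[ J_n(S)=|S|+n\int B_S^2\,d\nu .\]
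A sequence $(S'_n)$ of finite multisets is called admissible if every interval $[v,ev]$ contains at most $C\log n$ points of $S'_n$.
\end{defi}

For $v\in S_n$ put
\[ \psi_v(w)=B_{S_n}(w)\frac{2vw}{w^2-v^2},\qquad \Delta_v=\int B_{S_n}L_v\psi_v\,d\nu .\]

\begin{lem}\label{nodes}
A minimizer $S_n$ exists, and its points are distinct. For $n\geq3$ we have $J_n(S_n)\le C\ell^2$, and $(S_n)$ is admissible. For all $v\in S_n$ and $v'\in S_n\setminus v$,
\begin{equation}\label{orth}
\int B_{S_n}L_{v'}\psi_v\,d\nu=0,\qquad \int\psi_v^2\,d\nu\le\Delta_v,\qquad\Delta_v\ge\frac1{4n}.
\end{equation}
\end{lem}
The proof is in Section \ref{pfnodes}. Let $Y_1,\dots,Y_n$ be the copies of $X_{T+T'}$ obtained from the sample. Define
\[ h_v=U\Big((1+\lambda)^{q+1}(\varpi^{2r+1}\psi_v)(\lambda^\kappa)\Big),\qquad \hat c_v=\frac1{n\Delta_v}\sum_{k=1}^nh_v(Y_k). \]
Our estimator is
\begin{equation}\label{est}
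\hat f_n(x)=\frac1{2\pi i}\int_\Gamma\hat F(w)e^{xz}\,dz,\qquad \hat F=\frac{B_{S_n}}{\varpi}\sum_{v\in S_n}\hat c_vL_v .
\end{equation}
It is linear in the empirical measure and does not depend on the choice of $\Gamma$. It does not use $a$, $b$ or $M$. Conditioning on the original sample removes the randomization without increasing the risk.

\section{Convergence Analysis}\label{secconv}
Let $B^*$ be the maximum of $|B_{S_n}|$ and of all $|B_{S_n\setminus v}|$, $v\in S_n$.

\begin{lem}\label{Ferror}
For $n\geq3$, $f\in\mathcal C$ and $\Re w>0$,
\[ \|\hat F(w)-F(w)\|_2\le\frac{C\ell^3B^*(w)}{|\varpi(w)|\cos\theta}. \]
\end{lem}
\begin{proof}
By \eqref{smooth}, Lemma \ref{interp} and \eqref{orth},
\[ \E h_v(Y_1)=\int\varpi F\psi_v\,d\nu=c_v\Delta_v+\int B_{S_n}F_0\psi_v\,d\nu .\]
By the Cauchy--Schwarz inequality the bias of $\hat c_v$ is at most $C(J_n(S_n)/(n\Delta_v))^{1/2}\le C\ell$. The density of $Y_1$ is bounded, and so is $(1+\lambda)^{q+1}\varpi(\lambda^\kappa)^r$. Hence $\E h_v(Y_1)^2\le C\int\psi_v^2\,d\nu$, and the variance of $\hat c_v$ is at most $C/(n\Delta_v)\le C$. Now use Lemma \ref{interp} and $|S_n|\le C\ell^2$.
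\end{proof}

It remains to choose the contour well. Let $Q=\{w:0<\theta<\pi/2\}$ and
\[ H(S,x)=\inf_{\Gamma}\ \max_{w\in\Gamma}\ \big|B_S(w)e^{xz}\big| ,\]
where $\Gamma$ now ranges over the paths in $\overline Q\setminus\{0\}$ that join the real axis to the imaginary axis. Small arcs around the origin show that $H\le1$.

\begin{thm}\label{upper}
Let $X$ be reversible and satisfy (A1). For every $x>0$,
\[ \sup_{f\in\mathcal C}\|\hat f_n(x)-f(x)\|_2\le n^{o(1)}H(S_n,x). \]
The same bound holds with $H(S_n',x)$ for any admissible sequence $(S'_n)$ such that, uniformly on $Q$,
\begin{equation}\label{compare}
|B_{S_n}(w)|\le n^{o(1)}\frac{|B_{S'_n}(w)|}{|\varpi(w)|\sin\theta\cos\theta}.
\end{equation}
\end{thm}
\begin{proof}
The first claim is the case $S'_n=S_n$. Fix $\eta>0$. Let $w_*$ and $\Gamma_-$ be the saddle point and the curve of Lemma \ref{saddle} for $S'_n$ and $N=\eta\ell$. Let $K$ be a large constant. The upper half of our contour has three pieces.

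The first piece is the part of $\Gamma_-$ between $\theta=1/\ell$ and $|w|=K|w_*|$. By Lemma \ref{laplace}(i) and \eqref{curves}, on this piece $c\ell\le|z|\le C\ell$ and $\cos\theta\ge c$. We have $B^*\le2\ell|B_{S_n}|$ there, so \eqref{compare} and Lemma \ref{saddle} give
\[ B^*|e^{xz}|\le n^{\eta\pi/2+o(1)}H(S'_n,x). \]
The second piece is the circular arc from the lower end of the first piece down to the real axis. Along it $B^*$ decreases and $\Re z$ changes by $O(1)$, so the same bound holds.

The third piece is the ray from the upper end to infinity. On it $B^*\le1$ and $\cos\theta\le1/K$. For large $K$ we thus have $\Re z\le-c|z|$ and $|z|\ge cK\ell$, with $c$ independent of $K$. Since $H(S'_n,x)\ge n^{-C}$ by Lemma \ref{laplace}(i), this piece is negligible if $K$ is large enough.

The lower half of the contour is the mirror image. By \eqref{inv}, Lemma \ref{Ferror} and Minkowski's inequality, the risk is at most $n^{\eta\pi/2+o(1)}H(S'_n,x)$. As $\eta$ was arbitrary, the claim follows.
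\end{proof}

\section{Optimality}\label{secopt}
Put $M_0=2(b-1)\cos(\beta/2)^{-b}$. The next theorem is our main result. We prove it in Section \ref{pflower}.

\begin{thm}\label{lower}
Let $X$ be reversible and satisfy (A1) and (A2). Let $M\ge M_0$ and $x>0$. Then $\mathcal R_n(x)\ge n^{-o(1)}H(S'_n,x)$ for every admissible sequence with $\int B_{S'_n}^2\,d\nu\le n^{-1+o(1)}$. In particular,
\[ \mathcal R_n(x)=n^{o(1)}H(S_n,x), \]
and the estimator \eqref{est} is minimax up to a factor $n^{o(1)}$.
\end{thm}

Suppose that $X$ starts at a point $x_0$ and has a continuous heat kernel. Then the Laplace transform of $\mu$ is the return density $p_t(x_0,x_0)$. In the setting of Theorem \ref{lower}, this function of $t$ determines the minimax risk up to a factor $n^{o(1)}$.

\section{Application to Spectra with a Density}\label{secdens}
\begin{defi}\label{density}
Let $D_+$ be the infimum of all $D>0$ such that $\supp\mu\setminus\{0\}$ is contained in a sequence of positive numbers $\lambda_j=j/D+o(j)$. Let $D_-$ be the supremum of all $D>0$ for which there are Borel sets $I_1,I_2,\ldots\subset(0,\infty)$ with
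\[ \inf_{i\ne j}\operatorname{dist}(I_i,I_j)>0,\qquad \sup_{\lambda\in I_j}|\lambda-j/D|=o(j),\qquad\mu(I_j)\ge e^{-o(j)}\quad(j\to\infty). \]
Here $\inf\emptyset=\infty$ and $\sup\emptyset=0$. If $D_-=D_+=D$, we say that the spectrum has density $D$.
\end{defi}

Multiplicities of eigenvalues are not counted. If $\mu[\lambda,\lambda+h]\ge e^{-o(\lambda)}$ as $\lambda\to\infty$ for every $h>0$, then $D=\infty$.

For $0<D<\infty$ let $\Omega_D$ be the plane domain that contains $(0,\infty)$ and is bounded by the segment $[0,2\pi iD]$ and the two rays $e^{-i\beta}\R_+$ and $2\pi iD+e^{i\beta}\R_+$. Define
\[ \gamma(x,D)=\tfrac12\times\big(\text{harmonic measure of $[0,2\pi iD]$ in $\Omega_D$, seen from $x$}\big). \]
This depends only on $\beta$ and $x/D$. It extends continuously by $\gamma(x,0)=0$ and $\gamma(x,\infty)=\beta/(\pi+2\beta)$. For $\beta=\pi/2$ the domain is a half-plane, and $\gamma(x,D)=\frac1{2\pi}\arctan(2\pi D/x)$.

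\begin{thm}\label{exponent}
Let $X$ be reversible and satisfy (A1), and let $x>0$.
\begin{itemize}
\item[(i)] The estimator \eqref{est} has risk at most $n^{-\gamma(x,D_-)+o(1)}$, uniformly on $\mathcal C$.
\item[(ii)] If (A2) holds and $M\ge M_0$, then $\mathcal R_n(x)\ge n^{-\gamma(x,D_+)-o(1)}\geq n^{-\beta/(\pi+2\beta)-o(1)}$.
\item[(iii)] For $0<D<\infty$, the function $x\mapsto\gamma(x,D)$ decreases strictly from $\beta/(\pi+2\beta)$ to $0$.
\end{itemize}
Under the assumptions of (ii), a spectrum of density $D$ therefore gives $\mathcal R_n(x)=n^{-\gamma(x,D)+o(1)}$.
\end{thm}
See Section \ref{pfexponent} for the proof.

\section{Some Reversible Processes}\label{secex}
All processes in this section satisfy (A1), and they satisfy (A2) by Example \ref{exA2}. We take $M\geq M_0$.

\subsection{Bessel and Radial Ornstein--Uhlenbeck Processes}
For the Bessel process of dimension $d\ge1$ started at $0$, we have $\mu(d\lambda)=c\lambda^{d/2-1}d\lambda$. Thus $D=\infty$, and we recover the exponent of \cite{Sch}.

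Now add the drift $-\alpha X_t$ with $\alpha>0$. With respect to the stationary law,
\[ p_t(y)=(1-e^{-2\alpha t})^{-d/2}\exp\Big(-\frac{\alpha y^2}{e^{2\alpha t}-1}\Big). \]
Expanding $p_t(0)$ shows that $\mu$ consists of atoms at the points $2\alpha j$, with masses of order $j^{d/2-1}$. The minimax exponent is therefore $\gamma(x,1/(2\alpha))$ in every dimension.

\subsection{Brownian Motion on Closed Manifolds}
Let $X$ be Brownian motion, generated by half the Laplacian, on a closed connected Riemannian manifold. Let it start at any point.

On a surface of area $\mathcal A$, Weyl's law gives $D_+\le\mathcal A/(2\pi)$. The exponent is then at most $\gamma(x,\mathcal A/(2\pi))$, which is less than $\beta/(\pi+2\beta)$. On the unit sphere of dimension $d$ the eigenvalues are $j(j+d-1)/2$, so $D=0$. By Proposition \ref{ident}, general laws of $T$ are not even identifiable there.

On the torus $\R^d/2\pi\Z^d$ the atoms of $\mu$ are the numbers $|k|^2/2$, $k\in\Z^d$, and their masses are bounded below. The classical theorems on sums of two, three and four squares give
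\[ D=0\quad(d=2),\qquad D=5/3\quad(d=3),\qquad D=2\quad(d\ge4). \]
For $d=2$ the law of $T$ is identifiable, since the reciprocals of the primes $4k+1$ have a divergent sum. Yet no estimator has a polynomial rate on $\mathcal C$.

For $d\ge5$, change one side length to $2\pi/\sqrt\alpha$ with $\alpha$ irrational. The atoms then include all $(j+\alpha k^2)/2$ with $j,k\in\N$. Since $\alpha k^2$ is dense modulo one, $D=\infty$, and the exponent is $\beta/(\pi+2\beta)$.

\section{Proofs}\label{secproofs}
\subsection{Proof of Lemma \ref{nodes}}\label{pfnodes}
Since $J_n(S)\ge|S|$, only multisets of bounded size compete. If we allow the points $0$ and $\infty$, with $b_v^2=1$, a minimizer exists by compactness and dominated convergence. It does not use these two points, because deleting them lowers $J_n$. Write $S=S_n$.

Suppose that $v$ occurs twice. If $B_S=0$ $\nu$-almost everywhere, deleting one copy lowers $J_n$. Otherwise move the two copies to $ve^{\pm\varepsilon}$. Their factors multiply to $(\cosh s-\cosh\varepsilon)/(\cosh s+\cosh\varepsilon)$, where $s=\log(w/v)$. For $s\ne0$ the square of this has a negative derivative with respect to $\cosh\varepsilon$ at $\varepsilon=0$. So $J_n$ decreases again. Hence the points are distinct.

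Take $\lceil\ell\rceil$ copies of each $e^i$ with $i\in\Z$, $|i|\le\ell+1$. By \eqref{green}, the resulting product is at most $1/n$ in modulus for $|\log w|\le\ell$. With \eqref{tail} this gives $J_n(S)\le C\ell^2$.

Suppose that $[v/e,ev]$ contains $k\ge24$ points of $S$. Replace them by $j=\lfloor k/24\rfloor$ copies of each $ve^i$, $|i|\le6$. Put $s=|\log(w/v)|$. For $s\le6$ the new product is at most $e^{-j}$ in modulus. For $s>6$, the new points contribute at least $2je^{6-s}$ to $-\log|B|$, and the old ones contributed at most $3ke^{1-s}$, which is smaller. Minimality now gives $k-13j\le Cne^{-2j}$. Thus $k\le C\ell$, and $(S_n)$ is admissible.

We have $v\,\partial_vB_S=-\psi_v$, so minimality gives $\int B_S\psi_v\,d\nu=0$ for all $v\in S$. By partial fractions in $w^2$, the function $L_{v'}\psi_v$ is a linear combination of $\psi_v$ and $\psi_{v'}$. This proves the first relation in \eqref{orth}. Next,
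\[ B_SL_v\psi_v=B_{S\setminus v}^2\,\frac{2vw(w^2+v^2)}{(w+v)^4}. \]
Since $w^2+v^2\ge2vw$, this is at least $\psi_v^2$. Since $2(w^2+v^2)\ge(w+v)^2$, it is also at least $\frac14(B_{S\setminus v}^2-B_S^2)$. The integral of the last expression is at least $1/(4n)$, because $J_n(S\setminus v)\ge J_n(S)$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{pflower}
Fix $\eta\in(0,1)$ and put $N=\eta\ell$. Let $l$ be given by (A2) for $j=\lceil2/\eta\rceil$. Choose an integer $k\ge r$ with $\kappa k\ge\max\{b,l+2\}$, and set
\[ G(z)=e^{-N\pi/2}\,w^{-iN}B_{S'_n}(w)\,\varpi(w)^k .\]
By \eqref{green} and admissibility, $|B_{S'_n}|\le C$ for $|\theta|\le\pi/2+1/\ell$. In this sector we therefore have $|G(z)|\le C\min\{|z|,1/|z|\}^{\kappa k}$. For $|\arg t|<\beta$ define
\[ g(t)=\frac1{2\pi i}\int G(z)e^{tz}\,dz ,\]
integrating upwards along the rays $\arg z=\pm(\pi/2+1/\ell)-\arg t$. By Cauchy's theorem $g$ is holomorphic, and for $t>0$ the path may be replaced by any vertical line in $\Re z\ge0$. Hence $\L g=G$ and $\int_0^\infty g=G(0)=0$. Estimating on the rays, and on the line $\Re z=1/t$, we obtain
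\begin{equation}\label{gbound}
|g(t)|\le C\min\{1,(\ell/|t|)^{\kappa k}\}\quad(|\arg t|<\beta),\qquad |g(t)|\le Ct^{\kappa k-1}\quad(0<t\le1).
\end{equation}
Lemma \ref{laplace}(ii) and Lemma \ref{saddle}(iii) give
\begin{equation}\label{gsize}
|g(x)|\ge n^{-\eta\pi/2-o(1)}H(S'_n,x).
\end{equation}

Choose a real $\alpha$ with $e^{i\alpha}g(x)=|g(x)|$. On $(0,\infty)$ put $f_1=f_0+n^{-\eta}\Re(e^{i\alpha}g)$, and extend the real part holomorphically by reflection. We have $|1+t|\ge(1+|t|)\cos(\beta/2)$ in the sector, so $f_0$ obeys the bound defining $\mathcal C$ with constant $M/2$. By \eqref{gbound}, for large $n$ we have $n^{-\eta}|g|\le f_0$ on $(0,\infty)$ and $f_1\in\mathcal C$.

The $\chi^2$-divergence of the two observation laws is at most $n^{-2\eta}\int|p_g|^2/p_{f_0}\,dm$. By \eqref{iso}, the set $\{p_{f_0}\ge n^{-\eta}\}$ contributes at most
\[ n^{-\eta}\int|G|^2\,d\mu\le n^{-\eta}\int B_{S'_n}^2\,d\nu=o(1/n). \]
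On the complement we use $n^{-\eta}|p_g|\le p_{f_0}$. By Markov's inequality, (A2) and \eqref{gbound}, its contribution is at most
\[ \int_0^\infty|g(t)|\,\mathrm P\big(p_{f_0}(X_t)<n^{-\eta}\big)\,dt\le Cn^{-2}\int_0^\infty|g(t)|(t+1/t)^l\,dt=o(1/n). \]
So the total variation distance between the laws of the two samples tends to zero. The two-point method \citep[Chapter 2]{Tsy} gives $\mathcal R_n(x)\ge c|f_1(x)-f_0(x)|$. By \eqref{gsize} this is at least $n^{-3\eta}H(S'_n,x)$ for large $n$. This proves the first claim. By Lemma \ref{nodes} it applies to $S'_n=S_n$, and Theorem \ref{upper} gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{exponent}}\label{pfexponent}
We work on the scale $w=\ell^\kappa\omega$, $z=\ell\zeta$, where $\zeta=\omega^\sigma$.

\medskip\noindent\emph{Step 1: the limiting distribution of the nodes.} Let $0<D<\infty$. Put $I=\int_0^\infty(\cosh y)^{-\sigma}dy$ and $A=I/(\pi^2D)$. On the half-strip $0<\Re\varphi<\pi/2$, $\Im\varphi>0$ define
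\[ \omega=A^\kappa\sin\varphi,\qquad t=\frac{\pi D}{I}\int_\varphi^{i\infty}(\sin y)^{-\sigma}dy,\qquad\Phi=\frac\varphi\pi+\zeta t .\]
The map $\varphi\mapsto\omega$ is conformal onto $Q$. We have $dt/d\varphi=-1/(\pi\zeta)$, and hence $d\Phi/d\zeta=t$. The product $\zeta t$ is bounded and tends to $0$ as $\varphi\to0$. The boundary behaviour is as follows.
\begin{itemize}
\item On the left side, $\arg\zeta=\pi/2+\beta$ and $t$ runs through $e^{-i\beta}\R_+$. So $\Re\Phi=0$.
\item On the right side, $\zeta\ge A$ and $t$ runs through $(0,i\pi D]$. So $\Re\Phi=1/2$.
\item On the base, $0<\zeta\le A$ and $t$ runs through $i\pi D+\R_+$. So $\Re\Phi$ increases with $\zeta$ from $0$ to $1/2$.
\end{itemize}
Thus $t$ is the Schwarz--Christoffel map onto $\Omega_D\cap\{\Im t<\pi D\}$. By reflection in the line $\Im t=\pi D$, the function $\frac2\pi\Re\varphi$ is the harmonic measure of $[0,2\pi iD]$ in $\Omega_D$. It follows that
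\begin{equation}\label{crit}
x\zeta-\Phi\text{ has a nondegenerate critical point in $Q$, where its real part is }-\gamma(x,D).
\end{equation}
This is the point at which $t=x$.

The bounded harmonic function $\arg\zeta+\arg t$ equals $\pi/2$ on both sides of the half-strip and is smaller on the base. Hence $0<\arg\zeta<\pi/2$ at $t=x$, and $\partial\gamma/\partial x=-\Re\zeta<0$. This proves (iii).

Extend $\Re\Phi$ to $\Re\omega>0$ by symmetry about the real axis. The jump of its normal derivative shows that it is superharmonic, with Riesz measure $\tau=\pi^{-1}\Im t\,d\zeta$ on the positive axis. The density of $\tau$ equals $D$ on $(0,A]$ and is at most $\min\{D,C/\zeta\}$ everywhere. Since $\Re\Phi$ is bounded and vanishes on the imaginary axis, it is the Green potential of $\tau$:
\begin{equation}\label{pot}
\Re\Phi(\omega)=-\int\log|b_{y^\kappa}(\omega)|\,\tau(dy).
\end{equation}
For $D=\infty$ we put $A=0$, $\Phi=\frac12+\frac i\pi\log\omega$ and $\tau=\kappa\,d\zeta/(\pi^2\zeta)$. Then \eqref{crit} and \eqref{pot} remain true, with critical point $\zeta=i\kappa/(\pi x)$.

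\medskip\noindent\emph{Step 2: evaluation of $H$.} Let $(S'_n)$ be admissible, and suppose that
\begin{equation}\label{vague}
\ell^{-1}\sum_{v\in S'_n}\delta_{v^\sigma/\ell}\to\tau\quad\text{vaguely on }(0,\infty).
\end{equation}
We claim that $H(S'_n,x)=n^{-\gamma(x,D)+o(1)}$. The kernel \eqref{green} decays exponentially in $s$, so $\ell^{-1}\log|B_{S'_n}|\to-\Re\Phi$ locally uniformly for $\omega\in Q$. Take $W$ from Lemma \ref{saddle} with $N=\eta\ell$. Then $\ell^{-1}\Re W$ converges, together with its derivatives, to the real part of $x\zeta-\Phi-i\eta\log\omega$. By \eqref{crit}, for small $\eta$ this function has a critical point where its real part is $-\gamma(x,D)+O(\eta)$. By Hurwitz's theorem and the uniqueness in Lemma \ref{saddle}(i), $w_*/\ell^\kappa$ converges to that point. Lemma \ref{saddle}(iii) gives the claim as $\eta\to0$.

\medskip\noindent\emph{Step 3: proof of (ii).} Let $\supp\mu\setminus\{0\}\subset\{\lambda_j\}$ with $\lambda_j=j/D+o(j)$. Let $\tau_n$ be the image of $\ell\tau$ under $\zeta\mapsto(\ell\zeta)^\kappa$, restricted to $[n^{-2},n^2]$. Its density with respect to $d\log v$ is at most $C\ell$. Let $S'_n$ consist of all $\lambda_j^\kappa$ with $\lambda_j\le A\ell$, together with those points of $(\max\{n^{-2},(A\ell)^\kappa\},n^2]$ at which the distribution function of $\tau_n$ is an integer. For $D=\infty$ the first group is empty, and no assumption on $\mu$ is needed.

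The counting function of $S'_n$ and the distribution function of $\tau_n$ differ by $o(\ell)$, uniformly. So $(S'_n)$ is admissible and satisfies \eqref{vague}. For $w>0$, the function $v\mapsto\min\{K,-\log|b_v(w)|\}$ has total variation $2K$. The truncation at $K$ lowers its $\tau_n$-integral by $O(\ell e^{-K})$. By \eqref{pot},
\[ -\log|B_{S'_n}(w)|\ge\ell\big(\tfrac12-Ce^{-K}-o(1)\big)\qquad\text{for }\max\{1/n,(A\ell)^\kappa\}\le w\le n, \]
for every $K$. Moreover $B_{S'_n}$ vanishes $\nu$-almost everywhere on $(0,(A\ell)^\kappa]$. With \eqref{tail} we get $\int B_{S'_n}^2d\nu\le n^{-1+o(1)}$. Theorem \ref{lower} and Step 2 give $\mathcal R_n(x)\ge n^{-\gamma(x,D)-o(1)}$. If $D_+<\infty$, let $D\to D_+$. Otherwise take $D=\infty$.

\medskip\noindent\emph{Step 4: proof of (i).} If $D_-=0$, use $H\le1$. Otherwise let $D$ and $I_j$ be as in the definition of $D_-$, and fix $K>1$. For $\ell/K\le j\le K\ell$ we have $\nu(\{\lambda^\kappa:\lambda\in I_j\})\ge n^{-o(1)}$. Since $\int B_{S_n}^2d\nu\le C\ell^2/n$, there are points $\lambda_j\in I_j$ with
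\begin{equation}\label{small}
|B_{S_n}(\lambda_j^\kappa)|\le n^{-1/2+o(1)}.
\end{equation}
The numbers $\ell\tau(0,j/(D\ell)]$ grow by at most one from $j-1$ to $j$. Let $S'_n$ consist of those $\lambda_j^\kappa$, with $j$ in the above range, for which their integer part grows. The measures in \eqref{vague} then converge to the restriction of $\tau$ to $[1/(DK),K/D]$.

Let $v=\lambda_j^\kappa\in S'_n$. For $v'=\lambda_i^\kappa\in S'_n$ we have $|b_{v'}(v)|\ge c|\lambda_i-\lambda_j|/\ell$. As the $I_i$ are separated, the points with $0<|\lambda_i-\lambda_j|\le\delta\ell$ contribute $O(\ell\delta\log(1/\delta))$ to $-\log|B_{S'_n\setminus v}(v)|$. The other points contribute at most $\ell(1/2+o(1))$, uniformly in $v$, by \eqref{pot} and because $\Re\Phi\le1/2$ on the real axis. Letting $\delta\to0$ we obtain
\begin{equation}\label{large}
|B_{S'_n\setminus v}(v)|\ge n^{-1/2-o(1)},\qquad v\in S'_n .
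\end{equation}
Now let $K=K_n\to\infty$ so slowly that \eqref{small} and \eqref{large} persist, that $(S'_n)$ is admissible, and that \eqref{vague} holds. Apply Lemma \ref{interp} to $F=B_{S_n}$ and the set $S'_n$. By \eqref{small} and \eqref{large} all coefficients are at most $n^{o(1)}$ in modulus, so \eqref{compare} holds. Theorem \ref{upper} and Step 2 bound the risk by $n^{-\gamma(x,D)+o(1)}$. Finally let $D\to D_-$. \qed

\section{Appendix}
For a finite multiset $S\subset(0,\infty)$ and $x,N>0$ define on $Q$
\[ W(w)=xw^\sigma+\log B_S(w)-iN\log w ,\]
so that $\Re W=\log|B_Se^{xz}|+N\theta$.

\begin{lem}\label{saddle}
\begin{itemize}
\item[(i)] $W'$ has exactly one zero $w_*$ in $Q$, and it is simple. We have $W'=-RZ'$, where $R$ is holomorphic with $\Im R>0$ on $Q$, and
\[ Z(w)=\tfrac13w^3-2\Re(w_*^2)\,w-|w_*|^4/w .\]
\item[(ii)] The set $\{\Re Z=\Re Z(w_*)\}$ contains a smooth curve $\Gamma_-$ through $w_*$ that starts on the real axis. Along it $|w|$ increases to $\infty$ and $\Re w$ decreases to $0$. The function $\Re W$ increases along $\Gamma_-$ up to $w_*$ and decreases afterwards.
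\item[(iii)] $\Re W(w_*)-N\pi/2\le\log H(S,x)\le\Re W(w_*)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Consider
\[ h(w)=-w^2W'(w)=-\sigma xw^{\sigma+1}+\sum_{v\in S}\frac{2vw^2}{v^2-w^2}+iNw .\]
The sum has nonnegative imaginary part in $Q$ and is real on both axes. So $\Im h>0$ on the positive real axis, indented into $Q$ at the poles. Also $\Im h(iy)=\sigma xy^{\sigma+1}\sin\beta>0$. Moreover $h\sim iNw$ at $0$ and $h\sim-\sigma xw^{\sigma+1}$ at $\infty$.

Follow $\arg h$ around a large quarter annulus. Along the real axis it stays in $(0,\pi)$ and moves from about $\pi/2$ to about $\pi$. Along the large arc it grows to about $2\pi+\beta$. Down the imaginary axis it stays in $(2\pi,3\pi)$ and ends near $3\pi$. Along the small arc it falls to about $5\pi/2$. The total change is $2\pi$, so there is one simple zero $w_*$.

The polynomial $P=w^2Z'=(w^2-w_*^2)(w^2-\bar w_*^2)$ is positive on both axes, and its argument grows by $2\pi$ along the large arc. So $R=h/P$ has no zeros in $Q$, and $\arg R\in(0,\pi)$ on both axes. Up to an error tending to zero, $\arg R$ equals $\pi/2+\theta$ on the small arc and $\pi+(\sigma-3)\theta\in[\beta,\pi]$ on the large one. The maximum principle gives $0<\arg R<\pi$ in $Q$.

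(ii) Put $y=|w|/|w_*|$, $\xi=\Re w/|w_*|$ and $\xi_*=\Re w_*/|w_*|\in(0,1)$. A direct computation gives
\[ |w_*|^{-3}\Re\big(Z(w)-Z(w_*)\big)=\tfrac43(\xi-\xi_*)^2(\xi+2\xi_*)-\xi(y-1/y)^2 .\]
The level set therefore consists of the two curves
\begin{equation}\label{curves}
\Gamma_\pm:\qquad y-\frac1y=\pm(\xi-\xi_*)\sqrt{\frac{4(\xi+2\xi_*)}{3\xi}} .
\end{equation}
The function following the sign increases strictly from $-\infty$ to $\infty$ on $\xi>0$. So $\Gamma_-$ has the stated shape, and it meets the real axis at some $\xi\in(\xi_*,1)$. Since $Z'>0$ on the positive axis, this is the only point of the level set there. Hence $\Gamma_+$ runs from $0$ to $\infty$ inside $Q$.

On each of the four branches leaving $w_*$, the function $\Im Z$ is strictly monotone, and $d\Re W=\Im R\;d\Im Z$. On the unbounded branch of $\Gamma_-$ we have $\Im Z\to-\infty$. As $w_*$ is a nondegenerate critical point of $Z$, it follows that $\Re W$ decreases along both branches of $\Gamma_-$ and increases along both branches of $\Gamma_+$.

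(iii) Every path in the definition of $H$ meets $\Gamma_+$. This gives the first inequality. For the second, follow $\Gamma_-$ far out and join it to the imaginary axis by a circular arc. On that arc $\Re z$ is as negative as we wish.
\end{proof}

\begin{lem}\label{laplace}
Let $S=S'_n$ be admissible and $N=\eta\ell$, with $x,\eta>0$ fixed. Put $z_*=w_*^\sigma$ and $\theta_*=\arg w_*$.
\begin{itemize}
\item[(i)] We have $c\ell\le|z_*|\le C\ell$, $\ c\le\theta_*\le\pi/2-c$ and $\Re W(w_*)\ge-C\ell$.
\item[(ii)] Let $\Gamma$ be the union of $\Gamma_-$ and its mirror image. For every fixed $k\in\N$,
\[ \Big|\int_\Gamma w^{-iN}B_S(w)\varpi(w)^ke^{xz}\,dz\Big|=n^{o(1)}e^{\Re W(w_*)} .\]
\end{itemize}
\end{lem}
\begin{proof}
(i) With $s_v=\log(|w|/v)$ we have
\begin{equation}\label{deriv}
wW'(w)=\sigma xz+\Sigma(w)-iN,\qquad\Sigma(w)=\sum_{v\in S}\frac1{\sinh(s_v+i\theta)} .
\end{equation}
Admissibility gives $\sum_v1/\cosh s_v\le C\ell$. We also have $|\sinh(s+i\theta)|\ge\cosh s\sin\theta$. Using these facts, \eqref{green} and the convexity of $\artanh$, we obtain on $Q$
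\[ \Im\Sigma\le0,\qquad|\Sigma|\le\frac{C\ell}{\sin\theta},\qquad|\Re\Sigma|\le\frac{C\ell\cos\theta}{\sin^2\theta},\qquad-\log|B_S|\le C\ell\log\cot\frac\theta2 .\]
Put $y=|z_*|/\ell$. The first bound and \eqref{deriv} give $\Im z_*\ge c\ell$. Hence $y\ge c$ and $\theta_*\ge c/y$.

If $\theta_*\ge\kappa\pi/3$, the second bound gives $y\le C$. Otherwise $\Re z_*\ge|z_*|/2$. Since $H\le1$, Lemma \ref{saddle}(iii) gives $\Re W(w_*)\le N\pi/2$. The fourth bound then yields $xy/2\le C+C\log(Cy)$, so again $y\le C$. Thus $\theta_*\ge c$, and the fourth bound gives $\Re W(w_*)\ge-C\ell$.

Finally, $\sigma x|\Re z_*|=|\Re\Sigma(w_*)|\le C\ell\cos\theta_*$. As $\theta_*\to\pi/2$ we would have $|\Re z_*|/|z_*|\to\sin\beta>0$. So $\theta_*$ stays away from $\pi/2$.

(ii) By \eqref{deriv} and (i), the functions $V_n(\omega)=\ell^{-1}\big(W(|w_*|\omega)-W(w_*)\big)$ form a normal family on $Q$. It suffices to argue along a subsequence on which $\theta_*$ converges and $V_n\to V$. The factorization of Lemma \ref{saddle}(i) passes to the limit, so $V'=-R_\infty Z_\infty'$ with $\Im R_\infty\ge0$. By \eqref{deriv}, $\Im(\omega V'(\omega))\le C|\Im\omega^\sigma|-\eta$. Since $Z_\infty'$ is real on the real axis, $R_\infty$ is not a real constant. Hence $\Im R_\infty>0$ on $Q$.

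Parametrize $\Gamma_-/|w_*|$ by arc length $s$, with $s=0$ at the saddle point. On this curve $V_n=-A_ns^2+O(|s|^3)$ uniformly in $n$, where $A_n$ converges to a limit with positive real part. The factor $\varpi^k\,dz/dw$, divided by its value at $w_*$, converges uniformly near $s=0$. Fix a small $\delta>0$ and substitute $s=s'/\sqrt\ell$. Dominated convergence leads to a nonzero Gaussian integral. So the part $|s|\le\delta$ has modulus $e^{\Re W(w_*)}$ times a power of $\ell$, up to constants.

On the rest of $\Gamma_-$ we have $\Re W\le\Re W(w_*)-c\ell$, by Lemma \ref{saddle}(ii). Passing to the mirror image multiplies the modulus of the integrand by $e^{-2N\theta}$. Since $\theta\ge c$ for $|s|\le\delta$, the same gain $e^{-c\ell}$ holds on the whole lower half of $\Gamma$. The part of $\Gamma$ with $|z|\le\ell^2$ has length $O(\ell^2)$ in the variable $z$, because $|w|$ and $\theta$ are monotone along $\Gamma_-$. The part with $|z|>\ell^2$ contributes $O(e^{-c\ell^2})$, which is negligible by (i). So the part $|s|\le\delta$ dominates.
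\end{proof}

\end{document}
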